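# Anti-regularized Newton with Weak Learners: Global Convergence from Stepsizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method with line search can fail on smooth convex losses. Existing global guarantees, in boosting and elsewhere, therefore either regularize the Newton direction or assume a property such as self-concordance or strong convexity. We show that neither is necessary. Our method, weak-ARN, moves only along unregularized Newton directions, which may be fitted by a weak learner with Hessian cosine angle $\Theta$. It selects a signed stepsize by a line search on the loss *minus* a small quadratic. For convex losses with Lipschitz Hessians and bounded sublevel sets, we prove the dimension-free rate $\mathcal O((\Theta^6k)^{-2/7})$, and we show that no stepsize rule can improve either exponent. On quasi-self-concordant losses the rate is linear, which gives a polynomial iteration bound for unregularized logistic regression. With exact directions, local quadratic convergence is retained. The method may increase the loss, and with weak learners this is unavoidable: descent rules admit no rate at all.

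## 1 Introduction

Newton boosting [3, 4] fits a weak learner to the Newton direction and adds a multiple of it to the ensemble. For a general convex loss, no choice of this multiple is known to guarantee a rate. The difficulty is already present for exact directions. With a Wolfe or exact line search, Newton's method can converge to a non-stationary point of a strictly convex function [5, 6].

Zozoulenko, Falkowski, Cass and Gonon brought the two standard remedies to boosting. Their weak-GRN scheme [2] covers all convex losses with Lipschitz Hessians. However, it regularizes the direction, and its analysis needs a Euclidean edge condition in place of the natural Hessian cosine angle. Their weak-AICN scheme [1] changes only the stepsize and needs only the cosine angle. It assumes semi-strong self-concordance, which fails for the logistic and Charbonnier losses, and its authors note that it can struggle on ill-conditioned problems without static regularization. This leaves a basic question: *can stepsizes alone globalize Newton's method on the losses that regularization covers, and at what cost?*

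In this paper we show that they can, and we determine the cost. The mechanism is the reverse of regularization. We leave the direction untouched and subtract a quadratic from the function used in the line search. A Newton direction along which the loss has appreciable curvature is steep, so it yields descent. A Newton direction along which the loss is almost flat has negative curvature for the modified function, so one of its two orientations yields descent as well.

**Contributions:**

- **Convergence from Stepsizes Alone:** Weak Anti-Regularized Newton (weak-ARN) converges on every finite-dimensional convex $C^2$ loss with bounded sublevel sets (Theorem 3.4).
- **Global Rate:** For Lipschitz Hessians it reaches accuracy $\varepsilon$ in $\mathcal O(\Theta^{-6}\varepsilon^{-7/2})$ iterations, independently of the dimension and of the eigenvalues of the Hessian (Theorem 3.5).
- **Matching Lower Bound:** The exponents $6$ and $7/2$ are optimal, even among rules that know the loss and use arbitrary real stepsizes (Theorem 4.1).
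- **Linear Rate:** On quasi-self-concordant losses the convergence is linear, with a polynomial rather than exponential dependence on the radius of the problem (Theorem 3.6).
- **Limits of Damping:** Descent rules have no rate with weak learners. Even with exact directions, bounded steps cannot attain the $\mathcal O(1/k^2)$ rate of regularization (Propositions 4.2 and 4.3).

### 1.1 Related Work

**Boosting:** Rates for vanilla Newton boosting rely on strong convexity or probability clamping [16, 17, 2]. The works closest to ours are [1, 2], from which we take the Hilbert space framework, the directional improvement and the cosine angle.

**Newton's method in convex optimization:** Cubic and gradient regularization achieve $\mathcal O(1/k^2)$ under Lipschitz Hessians [7, 8, 9]. Methods that only choose a stepsize have global rates under strong convexity [13], Hessian stability [12], or regularity measured in local norms [10, 11, 22]. On quasi-self-concordant losses [14], the constants in the bounds of [12, 13] for damped Newton can be exponential in the radius. The known polynomial bounds use trust regions or regularization [12, 15]. We are not aware of an earlier rate for unregularized Newton directions under a Lipschitz Hessian alone.

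**Techniques:** Non-monotone line searches go back to [18], and negative stepsizes were used for saddle-point problems in [19]. Moving along negative curvature is standard in nonconvex optimization [20]; here we create such curvature deliberately. The squared norm measures the progress of two-sided steps in discrepancy walks [21]. Spending one fresh coordinate per iteration is a classical lower bound device [22].

## 2 Setup and Stepsize Methods with Weak Learners

Let $(\mathcal H,\|\cdot\|)$ be a real Hilbert space, and let $L:\mathcal H\to\mathbb R$ be convex and $C^2$ with a minimizer $F^*$. At an iterate $F_k$, write $g_k=\nabla L(F_k)$, $H_k=\nabla^2L(F_k)$, $\|f\|_{H_k}^2=\langle f,H_kf\rangle$ and $\Delta_k=L(F_k)-L(F^*)$. We stop if $g_k=0$.

### 2.1 Directional improvement and cosine angle

The *directional improvement* of a direction $f$ and the *Newton decrement* are
$$\delta_k(f)=\frac{-\langle g_k,f\rangle}{\|f\|_{H_k}},\qquad \lambda_k=\sup_{f}\delta_k(f).$$
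The supremum is attained by the Newton direction $-H_k^{-1}g_k$. The ratio $\delta_k(f)/\lambda_k$ is the cosine of the angle between $f$ and that direction in the Hessian norm.

**Definition 2.1 (Stepsize method).** A *weak learner with cosine angle $\Theta\in(0,1]$* is any procedure that returns a direction $f_{k+1}$ with $\delta_k:=\delta_k(f_{k+1})\ge\Theta\lambda_k$. A *stepsize method* sets
$$F_{k+1}=F_k+\alpha_kf_{k+1},\qquad\alpha_k\in\mathbb R.$$

As in [1], we scale $f_{k+1}$ to minimize the quadratic Taylor model on its line. The case $\Theta=1$ is the exact Newton direction.

**Remark 2.2.** The global results do not need $H_k$ to be invertible. If it is singular, take the supremum over descent directions and set $\delta_k(f)=\infty$ when $\|f\|_{H_k}=0$. Such a direction may be scaled arbitrarily.

### 2.2 Loss classes

**Assumption 2.3 (Bounded sublevel set).** We are given $B\ge\Delta_0$ and $D$ such that $L(F)\le L(F_0)+B$ implies $\|F-F_0\|\le D$.

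This is the usual assumption for regularized Newton methods, and it is in force throughout. Indeed, if $\{L\le L(F_0)\}$ lies within distance $\Lambda$ of $F^*$, then convexity allows $B=\Delta_0$ and $D=3\Lambda$.

We prove rates for two classes. The first consists of losses whose Hessian is $M$-Lipschitz in operator norm. The second consists of *$M$-quasi-self-concordant* ($M$-QSC) losses, by which we mean
$$\nabla^2L(F+v)\preceq e^{M\|v\|}\,\nabla^2L(F)\qquad\text{for all }F,v.$$
This inequality follows from the usual third-derivative definition [15, Lemma 2.5]. In both classes, the decrement controls the optimality gap.

**Lemma 2.4 (Decrement bounds).** Let $\|F_k-F_0\|\le D$. If the Hessian is $M$-Lipschitz, then
$$\lambda_k^2\ge\min\Big\{\frac{\Delta_k}{2},\ \frac{\Delta_k^{3/2}}{4\sqrt{MD^3}}\Big\}.$$
If $L$ is $M$-QSC, then $\lambda_k^2\ge\Delta_k/(1+2MD)$.

## 3 Anti-regularized Newton with Weak Learners

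A large $\delta_k$ does not ensure that the loss can be reduced appreciably along $f_{k+1}$. The slope and the curvature may both be tiny at $F_k$, while the curvature is large a short distance away. Self-concordance excludes this situation by assumption. We handle it by changing the measure of progress. Proofs for Sections 2 and 3 are in Appendix A.

**Definition 3.1 (Merit function and stability radius).** For $\rho>0$, the *anti-regularized loss* is
$$\Phi_\rho(F)=L(F)+\frac\rho2\big(4D^2-\|F-F_0\|^2\big).$$
The *stability radius* $r(\rho)$ is the largest $r\in[0,D]$ such that
$$\nabla^2L(F+v)\preceq\tfrac32\nabla^2L(F)+\tfrac\rho4 I\qquad\text{whenever }\|F-F_0\|\le D,\ \|v\|\le r.$$

For an $M$-Lipschitz Hessian, $r(\rho)\ge\min\{D,\rho/(4M)\}$. For an $M$-QSC loss, $r(\rho)\ge\min\{D,2/(5M)\}$. Our central observation is that $\Phi_\rho$ can be decreased along *every* line with sufficient directional improvement.

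**Proposition 3.2 (Two-sided decrease).** Let $\|F_k-F_0\|\le D$, and let $u$ be a unit vector with $\delta_k(u)\ge4D\sqrt\rho$. Put $\kappa=\|u\|_{H_k}^2+\rho$. Then for every $0<s\le\min\{r(\rho),D\sqrt{\rho/\kappa}\}$,
$$\min_{\pm}\Phi_\rho(F_k\pm su)\le\Phi_\rho(F_k)-\tfrac17\kappa s^2.\tag{1}$$

Backtracking on (1) gives our method. It requires no knowledge of $M$, $\Theta$ or the loss class.

> **Algorithm 1: Weak-ARN**
>
> **Input:** Loss $L$, weak learner, initial value $F_0$, constants $B$ and $D$. Set $\rho_{-1}=B/(2D^2)$.
>
> For $k=0,1,2,\dots$
> 1. Obtain $f_{k+1}$ from the weak learner, and set $u=f_{k+1}/\|f_{k+1}\|$.
> 2. Set $\rho_k=\min\{\rho_{k-1},\ \delta_k^2/(16D^2)\}$ and $\kappa=\|u\|_{H_k}^2+\rho_k$.
> 3. Starting from $s=D\sqrt{\rho_k/\kappa}$, halve $s$ until (1) holds with $\rho=\rho_k$.
> 4. Form the candidates $F_k\pm su$, and also $F_k+f_{k+1}$ if $\|f_{k+1}\|\le D$.
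> 5. Let $F_{k+1}$ be the candidate with the smallest value of $\Phi_{\rho_k}$.

Each iteration fits one weak learner and evaluates the loss $\mathcal O(1+\log(D/r(\rho_k)))$ times. The loss itself need not decrease, so the analysis follows the energy $E_k=\Phi_{\rho_k}(F_k)-L(F^*)$.

**Proposition 3.3 (Energy inequality).** Suppose $r(\rho)>0$ for all $\rho>0$. The weak-ARN iterates satisfy $\|F_k-F_0\|\le D$, $\Delta_k\le E_k\le2B$, and
$$E_{k+1}\le E_k-\tfrac1{28}\,\rho_k\,r(\rho_k)^2.\tag{2}$$
Moreover, either $\rho_k\ge E_k/(4D^2)$, or there is $j\le k$ with
$$\Delta_j\ge \frac{E_k}2\qquad\text{and}\qquad\rho_k\ge\frac{\Theta^2\lambda_j^2}{16D^2}.\tag{3}$$

### 3.1 Global and Local Convergence of Weak-ARN

In the following theorems the weak learner has cosine angle $\Theta$, and $c,C>0$ are absolute constants.

**Theorem 3.4 (Global convergence).** If $\nabla^2L$ is uniformly continuous on bounded sets, then $L(F_k)\to L(F^*)$. The hypothesis always holds in finite dimensions.

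**Theorem 3.5 (Global rate).** Let the Hessian be $M$-Lipschitz, and put $k_0=\lceil C\Theta^{-6}\max\{0,\log\frac{2B}{MD^3}\}\rceil$. For all $k>k_0$,
$$L(F_k)-L(F^*)\le\frac{C\,MD^3}{\big(\Theta^6(k-k_0)\big)^{2/7}}.$$

**Theorem 3.6 (Linear rate for QSC losses).** If $L$ is $M$-QSC, then for all $k$,
$$L(F_k)-L(F^*)\le2B\exp\Big(-\frac{c\,\Theta^2k}{(1+MD)^3}\Big).$$

The coefficient $\rho_k$ is at most quadratic in the decrement. It therefore vanishes quickly enough to preserve the local behaviour of Newton's method.

**Theorem 3.7 (Local quadratic rate).** Suppose the directions are exact, the Hessian is Lipschitz, and $\nabla^2L(F^*)\succeq\mu I$ with $\mu>0$. Then $F_k\to F^*$ and $\|F_{k+1}-F^*\|=\mathcal O(\|F_k-F^*\|^2)$.

## 4 Lower Bounds for Stepsize Methods

The rate in Theorem 3.5 is slower than the $\mathcal O(1/k^2)$ rate of regularized methods. Our next theorem shows that this gap cannot be removed by a better stepsize rule.

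**Theorem 4.1 (Optimality of the exponents).** For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. Let $M,D>0$, $0<\Theta\le c_\beta$ and $0<\varepsilon\le c_\beta MD^3$. Then there exist

- a finite-dimensional loss with a positive definite $M$-Lipschitz Hessian, and a point $F_0$, satisfying Assumption 2.3 with radius $D$ and $B\le MD^3/2$, and
- a weak learner with cosine angle $\Theta$,

such that every stepsize method has $L(F_k)-L(F^*)\ge\varepsilon$ for all
$$k\le c_\beta\Big[\Theta^{-6}\Big(\frac{MD^3}{\varepsilon}\Big)^{7/2}\Big]^{1-\beta}.$$

The loss is fixed in advance and the stepsizes are arbitrary, so the theorem also covers randomized rules and rules with complete knowledge of $L$. The proof is in Appendix B. It combines two mechanisms, which we describe for $M,D\asymp1$.

In one block of variables, the learner offers only lines tangent to a sphere that surrounds the minimizer. Near this sphere the squared decrement is of order $\varepsilon^{3/2}$, although the gap is of order $\varepsilon$. In a second block, the learner attaches a fresh cubic coordinate to each new line, which forces short steps. A method can disarm these coordinates only by spreading mass over about $\delta^{-4}$ of them, where $\delta^2=\Theta^2\varepsilon^{3/2}$. The learner drains this mass each time the loss falls by $\delta^2$. The total cost is about $\varepsilon/\delta^6$ iterations.

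Two simpler examples, proved in Appendix C, complete the picture. In both, $M=1$ and Assumption 2.3 holds with $D=4$ and $B\le1$.

**Proposition 4.2 (Descent rules have no rate).** For every $\Theta<1$ and every $k$, there are a loss on $\mathbb R^2$ and a weak learner with cosine angle $\Theta$ such that every stepsize method that never increases the loss has $\Delta_k\ge1/8$.

**Proposition 4.3 (Exact directions).** For every $k\ge1$ and $R\ge1$, there is a loss on $\mathbb R^{2k}$ on which every stepsize method with exact Newton directions and steps of length at most $R$ has $\Delta_k\ge1/(12\sqrt k)$.

## 5 Applications of Weak-ARN

### 5.1 Newton boosting

Let $L(F)=\frac1n\sum_il(F(x_i),y_i)$, and let $\mathcal H$ be the span of the weak learners in the empirical $\mathcal L^2$ space. Since $|v(x_i)|\le\sqrt n\|v\|$, a Lipschitz or QSC constant $M_l$ of the scalar loss gives $M\le\sqrt n\,M_l$.

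Theorems 3.5 and 3.6 therefore apply to the Charbonnier and log-cosh losses, and to cross entropy whenever its sublevel sets in $\mathcal H$ are bounded. None of these scalar losses is self-concordant. Each tree is fitted exactly as in vanilla Newton boosting, and only its coefficient changes. If rounds with cosine angle below $\Theta$ are discarded, the theorems hold with $k$ counting the remaining rounds.

### 5.2 Logistic Regression

Consider $L(\theta)=\sum_{i=1}^n\log(1+e^{-y_i\langle x_i,\theta\rangle})$ on $\mathbb R^d$ with bounded sublevel sets, started at $\theta=0$. Let $R$ be the largest value of $\max_i|\langle x_i,\theta\rangle|$ on $\{L\le2n\log2\}$.

By John's theorem there is a Euclidean norm with
$$\max_i|\langle x_i,\theta\rangle|\le\|\theta\|\le\sqrt d\,\max_i|\langle x_i,\theta\rangle|.$$
In this norm $L$ is $1$-QSC, and we may take $B=n\log2$ and $D=\sqrt dR$. Theorem 3.6 then gives accuracy $\varepsilon$ after
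$$\mathcal O\big(\Theta^{-2}(1+\sqrt dR)^3\log(2n/\varepsilon)\big)$$
iterations. The simpler norm $2\|\cdot\|_{H_0}$ gives the same bound with $n$ in place of $d$. Both norms are determined by the data, so the resulting methods are affine-invariant. By comparison, the condition number of $L$ on its sublevel set can be exponential in $R$.

## Limitations

Our results show what stepsizes can achieve, and they also show that regularizing the direction is faster in the worst case. Weak-ARN needs the bounds $B$ and $D$ and a norm for its line search, and we have not evaluated it empirically. Theorem 4.1 matches the upper bound up to an arbitrarily small power, and it requires $\Theta$ to be small in terms of that power. Its weak learner is adversarial and is not an exact minimizer over a fixed family. For exact directions and bounded steps, the optimal rate lies between $k^{-2/7}$ and $k^{-1/2}$ and remains undetermined.

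## Conclusion

Unregularized Newton directions suffice for global convergence on smooth convex losses, even when they are known only up to a Hessian cosine angle. A two-sided line search on an anti-regularized loss turns nearly flat directions into progress. The resulting method needs $\mathcal O(\Theta^{-6}\varepsilon^{-7/2})$ iterations under Lipschitz Hessians, with optimal exponents, and converges linearly on quasi-self-concordant losses.

## Appendix A: Weak-ARN Proofs

### A.1 Proof of the Decrement Bounds

*Proof of Lemma 2.4.* Let $v=F^*-F_k$, so that $\|v\|\le2D$, and put $\varphi(t)=L(F_k+tv)$. Write $G=-\varphi'(0)$ and $q=\varphi''(0)$. Convexity gives $G\ge\Delta_k$, and the definition of the decrement gives $\lambda_k^2\ge G^2/q$. Since $\varphi'(1)=0$, we also have $G=\int_0^1\varphi''(t)\,dt$.

If the Hessian is $M$-Lipschitz, then $\varphi''(t)\ge(q-8MD^3t)_+$. Hence $G\ge\frac12\min\{q,\,q^2/(8MD^3)\}$, that is, $q\le\max\{2G,\,4\sqrt{MD^3G}\}$. The first bound follows.

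If $L$ is $M$-QSC, then $\varphi''(t)\ge qe^{-2MDt}$. The inequality $(1-e^{-x})/x\ge1/(1+x)$ gives $q\le(1+2MD)G$, and the second bound follows. ∎

### A.2 Proof of the Two-sided Decrease

*Proof of Proposition 3.2.* Put $h=\|u\|_{H_k}^2$ and $b=-\langle\nabla\Phi_\rho(F_k),u\rangle$. Within distance $r(\rho)$ of $F_k$, the second derivative of $\Phi_\rho$ along $u$ is at most $\frac32h-\frac34\rho$. Therefore
$$\Phi_\rho(F_k\pm su)-\Phi_\rho(F_k)\le\mp bs+\big(\tfrac34h-\tfrac38\rho\big)s^2.$$

**Case 1: Flat direction ($h\le\rho/4$).** Choose the sign that makes the linear term non-positive. Since $\kappa\le\frac54\rho$, the decrease is at least $\frac3{16}\rho s^2\ge\frac3{20}\kappa s^2$.

**Case 2: Curved direction ($h>\rho/4$).** Using $\sqrt\rho<2\sqrt h$ and then $s\le D\sqrt{\rho/h}$, we obtain
$$b=\delta_k(u)\sqrt h+\rho\langle F_k-F_0,u\rangle\ge4D\sqrt{\rho h}-\rho D\ge2D\sqrt{\rho h}\ge2hs.$$
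Since $\kappa<5h$, the forward step decreases $\Phi_\rho$ by at least $\frac54hs^2\ge\frac14\kappa s^2$. ∎

### A.3 Proof of the Energy Inequality

*Proof of Proposition 3.3.* Initially $E_0=\Delta_0+2\rho_0D^2\le\Delta_0+B$. Suppose that $\|F_k-F_0\|\le D$ and $E_k\le\Delta_0+B$.

By Proposition 3.2, the accepted value of $s$ is either the initial value or larger than $r(\rho_k)/2$. In the first case $\kappa s^2=\rho_kD^2$, so in both cases $\kappa s^2\ge\rho_kr(\rho_k)^2/4$.

Every candidate lies within $D$ of $F_k$, hence within $2D$ of $F_0$. On that ball, $L\le\Phi_{\rho'}\le\Phi_{\rho_k}$ for every $0<\rho'\le\rho_k$. This proves (2) and $\Delta_{k+1}\le E_{k+1}\le\Delta_0+B$. Assumption 2.3 now gives $\|F_{k+1}-F_0\|\le D$, which closes the induction.

For the last claim, suppose first that $\rho_k=\rho_{-1}$. Then $E_k\le2B=4\rho_kD^2$. Otherwise $\rho_k=\rho_j=\delta_j^2/(16D^2)$ for some $j\le k$, and
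$$E_k\le E_j\le\Delta_j+2\rho_kD^2.$$
One of the two terms on the right is at least $E_k/2$, and $\delta_j\ge\Theta\lambda_j$. ∎

### A.4 Proofs of Global and Local Convergence

*Proof of Theorem 3.4.* The function $r(\rho)$ is positive and non-decreasing, and the Hessian is bounded by some $S$ on the ball of radius $D$ about $F_0$. Testing the decrement on $F^*-F_j$ gives $\lambda_j\ge\Delta_j/(2D\sqrt S)$.

Suppose $\inf_kE_k>0$. The last claim of Proposition 3.3 then gives $\inf_k\rho_k>0$. By (2), the energy decreases by a fixed amount at every iteration, which is impossible. Hence $\Delta_k\le E_k\to0$. ∎

*Proof of Theorem 3.5.* Put $z_k=E_k/(MD^3)$. Proposition 3.3 and Lemma 2.4 give
$$\rho_k\ge c\,\Theta^2MD\min\{z_k,z_k^{3/2}\}.$$
Substituting this and $r(\rho)\ge\min\{D,\rho/(4M)\}$ into (2) yields, with a smaller $c$,
$$z_{k+1}\le z_k-c\,\Theta^6\min\{z_k,z_k^{9/2}\}.$$
While $z_k>1$, the sequence contracts by the factor $1-c\Theta^6$. Since $z_0\le2B/(MD^3)$, we obtain $z_{k_0}\le1$. From then on,
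$$z_{k+1}^{-7/2}\ge z_k^{-7/2}\big(1-c\Theta^6z_k^{7/2}\big)^{-7/2}\ge z_k^{-7/2}+c\Theta^6.$$
Summing over the iterations and using $\Delta_k\le E_k$ completes the proof. ∎

*Proof of Theorem 3.6.* Proposition 3.3 and Lemma 2.4 give $\rho_k\ge\Theta^2E_k/\big(32D^2(1+2MD)\big)$. Also $r(\rho_k)\ge\frac25D/(1+MD)$. By (2),
$$E_{k+1}\le\big(1-c\Theta^2(1+MD)^{-3}\big)E_k,$$
and $E_0\le2B$. ∎

*Proof of Theorem 3.7.* Near $F^*$ we have $L(F)-L(F^*)\ge\frac\mu4\|F-F^*\|^2$. Convexity and Theorem 3.5 therefore give $F_k\to F^*$.

Put $d_k=\|F_k-F^*\|$. Then $\lambda_k=\mathcal O(d_k)$, so $\rho_k=\mathcal O(d_k^2)$. For large $k$, the Newton point $Y=F_k+f_{k+1}$ is a candidate and satisfies the classical estimate $\|Y-F^*\|=\mathcal O(d_k^2)$. The inequality $\Phi_{\rho_k}(F_{k+1})\le\Phi_{\rho_k}(Y)$ implies
$$\tfrac\mu4d_{k+1}^2\le L(Y)-L(F^*)+2\rho_kD\|F_{k+1}-Y\|=\mathcal O\big(d_k^4+d_k^2d_{k+1}\big).$$
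Hence $d_{k+1}=\mathcal O(d_k^2)$. ∎

## Appendix B: Proof of the Lower Bound

Fix an integer $p\ge\max\{6,3/\beta\}$. In this appendix, constants and the symbols $\lesssim,\gtrsim,\asymp$ depend only on $p$. Let $m$ be a sufficiently large integer, let $\eta>0$ be sufficiently small, and put $\xi=m^{-2}$. The loss has the form
$$L(y,x)=\phi(y)+\psi(x),\qquad y\in\mathbb R^m,\quad x\in\mathbb R^K,$$
where $K$ is the number of iterations to be ruled out. No constant depends on $K$. The decrement of $L$ satisfies $\lambda^2=\lambda_\phi^2+\lambda_\psi^2$, where $\lambda_\phi$ and $\lambda_\psi$ are the decrements of the two blocks.

### B.1 The Slow Block

Let $A=\operatorname{diag}(a_1,\dots,a_m)$ with $a_j=2-j/m$, and define
$$\phi(y)=\xi^2\langle y,Ay\rangle+\zeta(y)^3,\qquad\zeta(y)=(\|y\|-1+\xi)_+.$$
A *track* is a line $y(t)=\omega+t\nu$, with $\omega,\nu$ orthonormal, such that for some $a\in[1,2]$,
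$$\|(A-aI)\omega\|\le\frac{C_0}m,\qquad\|(A-aI)\nu\|\le\frac{C_0}m,\qquad\langle\omega,A\nu\rangle\le-\frac1{4m}.$$
Here $C_0$ is an absolute constant supplied by Lemma B.2. Tracks are tangent to the unit sphere, so $\phi\ge\xi^2$ and $\zeta\ge\xi$ on every track. Put $t_0=1/(32m)$.

**Lemma B.1 (Estimates on a track).** On a track, write $\varphi(t)=\phi(y(t))$, $\zeta=\zeta(y(t))$ and $\sigma=\max\{1/m,|t|\}$. For all $t$,
$$\zeta\asymp\min\{\sigma^2,\sigma\},\qquad\lambda_\phi^2\lesssim\zeta^3.$$
For $t\le t_0$, we also have $-\varphi'(t)\asymp\zeta^3/\sigma$ and $\varphi''(t)\lesssim\zeta^3/\sigma^2$.

*Proof.* Let $r=\|y\|=\sqrt{1+t^2}$ and $\hat y=y/r$. Then $\zeta=\xi+t^2/(1+r)\asymp\sigma^2/r$, which is the first claim. Note also that $\xi r\le\zeta$. We have
$$\nabla\phi=(2\xi^2ar+3\zeta^2)\hat y+2\xi^2(A-aI)y,\qquad\nabla^2\phi\succeq6\zeta\,\hat y\hat y^\top+2\xi^2I.$$
The dual Hessian norms of the two terms of $\nabla\phi$ are $\lesssim\zeta^2/\sqrt\zeta$ and $\lesssim\xi r/m\le\zeta^{3/2}$, respectively. This bounds $\lambda_\phi$.

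Along the track,
$$\varphi'=2\xi^2\big(\langle\omega,A\nu\rangle+t\langle\nu,A\nu\rangle\big)+\frac{3\zeta^2t}{r},\qquad\varphi''=2\xi^2\langle\nu,A\nu\rangle+\frac{6\zeta t^2}{r^2}+\frac{3\zeta^2}{r^3}.$$
Since $|\langle\omega,A\nu\rangle|\le C_0/m$, it follows that $|\varphi'|\lesssim\zeta^2\sigma/r\asymp\zeta^3/\sigma$ and $\varphi''\lesssim\zeta^2/r\asymp\zeta^3/\sigma^2$.

For $t\le-1/m$, every term of $\varphi'$ is negative, and the last one gives the lower bound on $-\varphi'$. For $-1/m\le t\le t_0$, we have $-\varphi'\ge\xi^2/(2m)-8\xi^2t_0=\xi^2/(4m)\asymp\zeta^3/\sigma$. ∎

**Lemma B.2 (A long chain of tracks).** There is an initial track such that the following operation can be performed $m^2$ times in succession. Given any point $y(t)$ of the current track with $t\in[t_0/2,t_0]$, produce a new track that passes through this point at parameter $-t$.

*Proof.* Let $q_j=(e_j+e_{j+1})/\sqrt2$ for $1\le j<m$. The great-circle arc from $q_j$ to $q_{j+1}$ is $\omega=b\cos\theta+b'\sin\theta$ with $|\theta|\le\pi/6$, where
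$$b=\frac{e_j+2e_{j+1}+e_{j+2}}{\sqrt6},\qquad b'=\frac{e_{j+2}-e_j}{\sqrt2}.$$
Let $\nu=d\omega/d\theta$. On these three coordinates, $\tilde A=A-a_{j+1}I$ acts as $\operatorname{diag}(1,0,-1)/m$. Hence $\|\tilde A\omega\|,\|\tilde A\nu\|\le1/m$, and
$$\langle\omega,A\nu\rangle=-\frac{\cos2\theta}{\sqrt3\,m}\le-\frac1{2\sqrt3\,m}.$$
Suppose an orthonormal pair $(\omega',\nu')$ is within $\mathcal O(1/m)$ of such a pair $(\omega,\nu)$. Since $\|\tilde A\|\le1$, we have $\|\tilde A\omega'\|,\|\tilde A\nu'\|=\mathcal O(1/m)$, and
$$\langle\omega',A\nu'\rangle-\langle\omega,A\nu\rangle=\langle\omega'-\omega,\tilde A\nu'\rangle+\langle\tilde A\omega,\nu'-\nu\rangle=\mathcal O(m^{-2}).$$
As $2\sqrt3<4$, the pair $(\omega',\nu')$ defines a track for large $m$.

We maintain a target vertex, initially $q_2$. The initial track has $\omega=q_1$ and points along the arc towards $q_2$. Given $y=y(t)$, let $\hat y=y/\|y\|$. If $\hat y$ is within angle $1/m$ of the target, replace the target by the next vertex. Let $\omega'$ be the point at angle $\arctan t$ from $\hat y$ on the arc from $\hat y$ to the target, and let $\nu'$ be the forward unit tangent there. Then $y=\omega'-t\nu'$.

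Between two operations, $\hat y$ advances along this arc by an angle of at most $2t_0=1/(16m)$, so it never passes the target. While the target is $q_{j+1}$, all points $\omega'$ therefore lie on one arc, which joins a point within $1/m$ of $q_j$ to $q_{j+1}$. By the perturbation estimate, every new line is a track. Each of the $m-2$ targets lasts for at least $2m$ operations, which gives at least $m^2$ in total. ∎

### B.2 The Blocking Coordinates

Set
$$\ell_0=\eta\xi^3,\qquad R_0=\ell_0^{1/p},\qquad N=\lfloor2^{-10}R_0^6\ell_0^{-2}\rfloor,\qquad\mu=\ell_0/N^2.$$
Define $W$ on $[0,\infty)$ by $W(0)=W'(0)=0$ and $W''(z)=\min\{z^{p-2},z\}$. Then
$$W(z)\asymp zW'(z)\asymp z^2W''(z)=\min\{z^p,z^3\}.$$
Let
$$\psi(x)=\sum_{j=1}^K|x_j|^3+W\big((\|x\|-R_0)_+\big)+\mu\|x\|^2.$$

**Lemma B.3.** For all $x$ and $v$:

1. $\lambda_\psi^2\lesssim\psi(x)$.
2. $\psi(x)\le\langle\nabla\psi(x),x\rangle\lesssim\psi(x)+\ell_0$ and $\langle x,\nabla^2\psi(x)x\rangle\lesssim\psi(x)+\ell_0$.
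3. $\psi(x+v)\lesssim\psi(x)+\|v\|^3+\ell_0$.

*Proof.* Each summand $\psi_i$ satisfies $\langle\nabla\psi_i,u\rangle^2\lesssim\psi_i\,\langle u,\nabla^2\psi_i\,u\rangle$ for all $u$. For the radial term this follows from $(W')^2\lesssim WW''$. By Cauchy–Schwarz the same inequality holds for the sum, which proves claim 1.

The lower bound in claim 2 is convexity. For the upper bounds, only the radial term needs an argument. Put $z=(\|x\|-R_0)_+$. If $z\ge R_0$, then $\|x\|\le2z$, so $\|x\|W'(z)$ and $\|x\|^2W''(z)$ are $\lesssim W(z)$. If $z<R_0$, both are $\lesssim R_0^p=\ell_0$.

Claim 3 follows term by term, using $W(z+z')\lesssim W(z)+z'^3$ and $\mu\|v\|^2\le\ell_0+\|v\|^3$. ∎

**Regularity of the loss.** The loss $L=\phi+\psi$ has a positive definite Hessian, and its minimum is $L(0)=0$. The Hessian of a radial function $w(\|x\|)$ has Lipschitz constant at most an absolute multiple of
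$$\operatorname{Lip}(w'')+\sup_r\frac{|w''(r)|}{r}+\sup_r\frac{|w'(r)|}{r^2}.$$
Both radial terms of $L$ vanish near the origin and have $\operatorname{Lip}(w'')\lesssim1$. Thus $\nabla^2L$ is $M_0$-Lipschitz for a constant $M_0$.

We start at $F_0=(q_1,0)$, where $L(F_0)\le3\xi^2$. On $\{L\le6\xi^2\}$ we have $\|y\|\le\sqrt6$ and $\|x\|\le2$. Hence Assumption 2.3 holds with $B=3\xi^2$ and $D=5$.

### B.3 The Weak Learner

The learner keeps $y$ on its current track at all times, which guarantees $L\ge\xi^2$. At a point $(y(t),x)$, put
$$\ell=\eta\zeta^3\ge\ell_0,\qquad R=\max\{\ell^{1/p},\ell^{1/3}\}\ge R_0,$$
so that $\ell=\min\{R^p,R^3\}$. Call the point *settled* if $\psi(x)\le\ell$ and $t<t_0/2$. The initial point is settled.

The learner works in *rounds*, each starting at a settled point $F=(y(t),x)$. Let $e$ be a coordinate vector of $\mathbb R^K$ not used in earlier rounds, so that $\langle x,e\rangle=0$. Put $\vartheta=1$ if $\|x\|>R_0$, and $\vartheta=1/N$ otherwise. Define
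$$u=(0,e)+\frac\vartheta R\,(\eta\sigma\nu,\,-x),$$
with $\sigma$, $\ell$ and $R$ evaluated at $F$. For a large constant $C_1$, the round has three phases.

1. Offer $u$. As long as the resulting iterate $F+su$ has $|s|>C_1\ell^{1/3}$, offer whichever of $\pm u$ is a descent direction.
2. If now $t\ge t_0/2$, change track using Lemma B.2. This does not move the iterate.
3. As long as the current iterate $(y,x)$ has $\psi(x)>\eta\zeta(y)^3$, offer $(0,-x)$.

**Lemma B.4 (Cosine angles).** Every offered direction satisfies $\delta^2\ge c_0\eta\lambda^2$ for a constant $c_0>0$.

*Proof.* By Lemmas B.1 and B.3, $\lambda^2\lesssim\zeta^3+\psi(x)$ whenever $y$ is on a track.

**1. The first offer.** Since $F$ is settled, $z=(\|x\|-R_0)_+$ satisfies $W(z)\le\ell$. Hence $z\lesssim R$ and $\|x\|\lesssim R$. At $F$, the derivative of $\psi$ along $e$ vanishes, as does its mixed second derivative along $e$ and $x$.

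The second derivative of $\psi$ along $e$ is $2\mu$ if $\|x\|\le R_0$, and $2\mu+W'(z)/\|x\|$ otherwise. We have $\ell/R^2=\min\{R^{p-2},R\}\ge\ell_0$, so $\mu\le\vartheta^2\ell/R^2$. When $\|x\|>R_0$, we also have $W'(z)/\|x\|\le W'(z)/z\lesssim\ell/R^2$.

For $\chi(s)=L(F+su)$, Lemmas B.1 and B.3 now give
$$-\chi'(0)=\frac\vartheta R\big(-\eta\sigma\varphi'(t)+\langle\nabla\psi(x),x\rangle\big)\asymp\frac{\vartheta\ell}R,\qquad\chi''(0)\lesssim\frac{\vartheta^2\ell}{R^2}.\tag{4}$$
Therefore $\delta^2=\chi'(0)^2/\chi''(0)\gtrsim\ell$, while $\lambda^2\lesssim\ell/\eta$.

**2. Repeated offers.** By Lemma B.1, $R\ge\max\{\ell^{1/6},\ell^{1/3}\}\gtrsim\eta\sigma$. Thus $\|u\|\lesssim1$. Since $R\ge\ell^{1/3}$, (4) gives $|\chi'(0)|\lesssim\ell^{2/3}$ and $\chi''(0)\lesssim\ell^{1/3}$.

The coordinate of $F+su$ along $e$ equals $s$, so $\chi(s)-|s|^3$ is convex. For $|s|>C_1\ell^{1/3}$ with $C_1$ large, it follows that
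$$|\chi'(s)|\ge3s^2-|\chi'(0)|\ge s^2,\qquad\chi''(s)\le\chi''(0)+M_0\|u\|^3|s|\lesssim|s|.$$
Hence $\delta^2\gtrsim|s|^3$ at $F+su$. Because $\zeta$ is $1$-Lipschitz, Lemma B.3 bounds the decrement there by $\lambda^2\lesssim\ell/\eta+|s|^3\lesssim|s|^3/\eta$.

**3. Radial offers.** In phase 3 we have $\psi(x)>\eta\zeta^3\ge\ell_0$. Lemma B.3 gives $\delta^2\gtrsim\psi(x)$, while $\lambda^2\lesssim\psi(x)/\eta$. ∎

A method may remain in phase 1 or phase 3 forever, in which case $L\ge\xi^2$ forever. Suppose instead that the round ends. Let $s$ be the final value in phase 1, and put $\tau=\vartheta s/R$. Apart from a possible change of track, the effect of the round is
$$t\mapsto t+\eta\sigma\tau,\qquad x\mapsto\theta\big((1-\tau)x+se\big),\qquad|\theta|\le1,\qquad|\tau|\le\frac{C_1\vartheta\ell^{1/3}}R\le C_1.\tag{5}$$
Here $\theta$ is the factor produced by phase 3. It satisfies $|\theta|\le1$ because $\psi$ is even and increases along rays.

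Take $\eta\le1/(64C_1)$, so that a round changes $t$ by at most $\sigma/64$. If $t<-1/m$, then $t$ stays negative. Otherwise $t$ changes by at most $t_0/2$ and stays below $t_0$. Phase 2 is therefore well defined, and the round ends at a settled point.

### B.4 Counting the Rounds

**Lemma B.5.** At least $c_1N/\eta$ rounds are spent on each track before it is changed, for a constant $c_1>0$.

*Proof.* A track is entered with $t\le0$ and left with $t\ge t_0/2$. Consider the last round on it that starts with $t\le0$, together with all later rounds on it. Each of these rounds starts with $|t|\le1/m$. Hence
$$\sigma=1/m,\qquad\ell\le4\ell_0,\qquad\|x\|\lesssim R_0,\qquad|\tau|\le\vartheta.$$
The last bound follows from (5) for large $m$, since $\ell^{1/3}/R\le\ell^{1/6}$. By (5), the values of $\tau$ in these rounds sum to at least $mt_0/(2\eta)=1/(64\eta)$.

We claim that in any block of at most $N$ consecutive such rounds, the sum of $\tau$ is at most a constant $C_2$. If no round of the block has $\|x\|>R_0$, the sum is at most $1$. Otherwise, let $x$ be the state at the start of the block, and let $\tilde x$ be the state at the start of its last round with $\|\tilde x\|>R_0$. Let $S$ be the sum of $\tau$ over the rounds between these two states.

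By (5) and $0\le1-\tau\le\exp(-\tau)$,
$$\tilde x=\bar\theta x+x',\qquad|\bar\theta|\le\exp(-S),$$
where $x'$ is the restriction of $\tilde x$ to the at most $N$ coordinates first used in those rounds. Since $\psi(\tilde x)\le4\ell_0$, Hölder's inequality gives
$$\|x'\|\le N^{1/6}(4\ell_0)^{1/3}\le R_0/2.$$
On the other hand, $\|\tilde x\|>R_0$ and $\|x\|\lesssim R_0$. Thus $\exp(-S)\gtrsim1$, so $S$ is bounded above by a constant. The remaining rounds of the block add at most $1+N\cdot\frac1N=2$, which proves the claim.

At least $1/(64C_2\eta)$ blocks are therefore needed. For small $\eta$ this gives at least $N/(128C_2\eta)$ rounds. ∎

*Proof of Theorem 4.1.* Take $\eta=\Theta^2/c_0$ and $K=\lfloor c_1m^2N/\eta\rfloor$. Every round uses at least one iteration. During the first $K$ iterations the learner therefore has enough fresh coordinates, and by Lemmas B.2 and B.5 it has enough tracks. By Lemma B.4 its cosine angle is at least $\Theta$. Hence $\Delta_k\ge\xi^2=m^{-4}$ for all $k\le K$, whatever the stepsizes. Afterwards the learner may return exact Newton directions.

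Since $N\asymp\ell_0^{-2+6/p}$ and $\ell_0=\eta m^{-6}$,
$$K\asymp\eta^{-3}m^{14}\,(\eta m^{-6})^{6/p}\ge\big(\eta^{-3}m^{14}\big)^{1-3/p}\ge\big(\eta^{-3}m^{14}\big)^{1-\beta}.$$

Finally, replace $L$ by $F\mapsto\frac{MD^3}{125M_0}L(5F/D)$, and rescale $F_0$, $B$ and the directions accordingly. This preserves cosine angles and gives the constants $M$ and $D$. Choose the largest integer $m$ with $MD^3m^{-4}/(125M_0)\ge\varepsilon$. If $c_\beta$ is small enough, then $m$ is sufficiently large, $\eta$ is sufficiently small, and $B\le MD^3/2$. Moreover $\eta^{-3}m^{14}\asymp\Theta^{-6}(MD^3/\varepsilon)^{7/2}$, as required. ∎

## Appendix C: Descent Rules and Exact Directions

*Proof of Proposition 4.2.* Let
$$L(y,x)=\tfrac12y^2+\tfrac16|x|^3+\tfrac\mu2x^2,\qquad F_0=(1,0).$$
Assumption 2.3 holds with $B=1/2$ and $D=4$. At $(y,x)$, put $h=\mu+|x|$ and offer $f=(-1,h^{-1/4})$. Then
$$-\langle g,f\rangle=y+\mathcal O(h^{7/4}),\qquad\|f\|_H^2=1+h^{1/2},\qquad\lambda^2=y^2+\mathcal O(h^3).$$
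The cosine angle therefore tends to $1$ as $h\to0$, uniformly for $y\in[1/2,1]$.

Suppose the step to $(y',x')=(y,x)+\alpha f$ does not increase the loss. Then $\alpha\ge0$ and $|x'|^3/6\le\alpha+h^3$. Also $\alpha\le h^{1/4}(|x'|+h)$. These inequalities give $|x'|=\mathcal O(h^{1/8})$ and $\alpha=\mathcal O(h^{3/8})$, so the next value of $h$ is $\mathcal O(h^{1/8})$.

Initially $h=\mu$. For fixed $k$, all values of $h$ and $\alpha$ in the first $k$ iterations thus tend to zero with $\mu$, uniformly over descent rules. For small $\mu$ the cosine angles exceed $\Theta$ and $y$ remains in $[1/2,1]$. Hence $\Delta_k\ge1/8$. ∎

*Proof of Proposition 4.3.* Put $d=2k$, $\mu_d=d^{-1/2}/12$ and $\mu_i=\mu_{i+1}^2/(8dR)$ for $i<d$. Let
$$L(x)=\sum_{j=1}^d\Big(\frac{|x_j|^3}6+\frac{\mu_jx_j^2}2-\frac{x_j}d\Big),\qquad F_0=0.$$
The minimum of each summand lies in $[-d^{-3/2},-d^{-3/2}/3]$. Moreover $L(x)\ge d^{-1/2}(\|x\|^3/6-\|x\|)$. Thus Assumption 2.3 holds with $B=d^{-1/2}$ and $D=4$.

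Call coordinate $j$ *dormant* if $|x_j|\le\mu_j$. The $j$-th entry of the Newton direction then lies in $[1/(4d\mu_j),\,2/(d\mu_j)]$.

Suppose coordinates $i,\dots,d$ are dormant before the $i$-th step. The bound on the step length forces $|\alpha|\le4dR\mu_i$. Each coordinate $j>i$ therefore moves by at most $8R\mu_i/\mu_j\le\mu_j/d$. By induction, coordinates $k+1,\dots,d$ are still dormant after $k$ steps.

Each of these coordinates contributes at least $d^{-3/2}/3-\mu_d/d=d^{-3/2}/4$ to the optimality gap. Hence $\Delta_k\ge kd^{-3/2}/4\ge1/(12\sqrt k)$. ∎
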